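# Which Sample Orders Make Bounded Weights Converge? Cyclic and Almost-Cyclic Learning for One-Hidden-Layer Sigmoid Networks on Generic Data

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Backpropagation with restarted momentum is studied for networks with one output and one hidden layer of logistic or tanh neurons. Each sample is presented once per cycle, and the momentum coefficients are square summable. The learning rates $\eta_m$ decrease to zero and have a divergent sum, but need not be square summable. An order of presentation is called balanced if every three samples appear equally often in their two circular orientations, cycle $m$ having weight $\eta_m^2$. We prove that for almost every training set, at every width and sample size, a balanced order makes every bounded weight sequence converge. Conversely, for tanh networks with three inputs, no thresholds and at least 37 samples, every unbalanced order fails on a set of training sets of positive measure, for a suitable starting cycle and starting weights. Consequently, the guarantee holds for cyclic learning exactly when $\sum\eta_m^2<\infty$, and almost surely for almost-cyclic learning exactly when $\eta_m^2\log m\to0$.**

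*Index Terms*— **Almost-cyclic, backpropagation, cyclic, generic data, learning rate, momentum, strong convergence.**

## I. Introduction

Incremental training usually runs through the samples in cycles. Cyclic learning uses the same order in every cycle, whereas almost-cyclic learning, also called random reshuffling, draws a new order each time. Heskes and Wiegerinck [2] argued that the second scheme is preferable.

Wang, Yang and Wu [1] proved one convergence theorem for both schemes, with the momentum restarted in each cycle. If the weights stay bounded, $\sum\eta_m=\infty$, and the rates and momentum coefficients are square summable, then the gradient tends to zero (weak convergence). The weights themselves converge (strong convergence) if no coordinate projection of the stationary set contains an interval. This last hypothesis is restrictive, because splitting a hidden neuron in two turns a stationary point into a line of stationary points [3].

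Later work replaced the hypothesis by the Łojasiewicz inequality. Li, Milzarek and Qiu [4] treat arbitrary orders, and Qiu, Ma and Milzarek [5] include momentum. For $\eta_m=m^{-\gamma}$, their strong convergence theorems need $\gamma>1/2$. Dereich and Kassing [6] obtain $\gamma>2/3$ for sampling with replacement. Massé and Ollivier [7] allow every $\gamma\in(0,1]$ for both cyclic and almost-cyclic learning, but only near a minimum with positive definite Hessian. None of these strong convergence theorems distinguishes the two schemes.

When $\sum\eta_m^2=\infty$, the terms of order $\eta_m^2$ can carry the weights an infinite distance along a continuum of stationary points. This paper determines when that motion must stop. The results concern bounded weights, one sigmoid hidden layer, square-summable momentum coefficients, and nonsummable rates that decrease to zero up to a constant factor. The main points are as follows.

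1) *For almost every training set, a balanced order gives strong convergence, however slowly the rates decrease.*

Nothing is assumed about the stationary set. The weights may approach minima, saddles, or singular points of that set. The width and the sample size are arbitrary.

2) *The balance condition is necessary for this guarantee when there are at least 37 samples.*

Every unbalanced order has bounded nonconvergent runs on a set of training sets of positive measure, already for a tanh network with three inputs.

3) *The exact conditions on the rates differ widely between the two schemes.*

Cyclic learning needs $\sum\eta_m^2<\infty$. Almost-cyclic learning needs only $\eta_m=o(1/\sqrt{\log m})$, which admits every $\gamma\in(0,1]$.

4) *Without thresholds, and for almost every training set, the network function converges under every order.*

Only neurons whose output weights tend to zero can keep moving.

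Several earlier ideas are used. Sontag [8] showed that generic data restrict the stationary points of sigmoid networks. The average second-order effect of a random cycle was identified by Smith *et al.* [9] and studied further by Beneventano [10]. Lemma 4.2 adapts the Łojasiewicz method for non-descent algorithms of [4]. Limit curves are used as in Benaïm [11], and their velocities are treated as in Davis *et al.* [12]. Lemmas 4.3 and 4.5 are instances of the generic validity of Thom's condition [13], and we prove them directly.

Section II describes the algorithm and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. Learning with Momentum in a General Order

The network has $p$ inputs, $n$ hidden neurons with activation $g$, and one output neuron with activation $f$. The training set is $\{x^j,O^j\}_{j=1}^J\subset\mathbb R^p\times\mathbb R$. On sample $j$ the output neuron receives

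$$z_j(w)=u_0+\sum_{i=1}^n u_i\,g(v_i\cdot x^j),$$

where $w$ collects the weights. We consider two architectures.

- *Without thresholds*, as in [1], $u_0$ is absent and the inputs are arbitrary.
- *With thresholds*, $u_0$ is trained, $p\ge2$, and the last coordinate of each input is $1$.

For $v\in\mathbb R^p$, let $\tilde v$ be $v$ in the first case and its first $p-1$ coordinates in the second. A training set is thus a vector $\theta=(\tilde x^j,O^j)_{j\le J}$, and "almost every" refers to Lebesgue measure in $\theta$.

The error function and the residuals are

$$E=\sum_jE_j,\qquad E_j=\tfrac12\big(O^j-f(z_j)\big)^2,\qquad r_j(w)=\big(f(z_j)-O^j\big)f'(z_j).$$

For $r\in\mathbb R^J$ define

$$\varphi_r(v)=\sum_jr_j\,g(v\cdot x^j),\qquad \psi_r(v)=\sum_jr_j^2\,g(v\cdot x^j)^2,\qquad \chi_r(v)=\sum_jr_j^2\,g'(v\cdot x^j)^2\|x^j\|^2 .$$

With $r=r(w)$, we have $\nabla E_j=r_j\nabla z_j$ and

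$$\partial_{u_i}E=\varphi_r(v_i),\qquad \nabla_{v_i}E=u_i\nabla\varphi_r(v_i),\qquad \partial_{u_0}E=\sum_jr_j. \tag{1}$$

Cycle $m$ presents the samples in an order $\pi_m(1),\dots,\pi_m(J)$. For $j=0,\dots,J-1$,

$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_{\pi_m(j+1)}(w^{mJ+j})+\mu_m\big(w^{mJ+j}-w^{mJ+j-1}\big), \tag{2}$$

where the momentum term is omitted for $j=0$. A *run* is a sequence generated by (2) from any starting cycle $m_0\ge0$ and any starting weights. We write

$$W_m=w^{mJ},\qquad \tau_m=\sum_{k<m}\eta_k^2 .$$

Learning is *cyclic* if $\pi_m$ is constant. It is *almost-cyclic* if the $\pi_m$ are independent and uniformly distributed.

Let $\sigma^m_{ab}$ be $1$ if sample $a$ precedes sample $b$ in cycle $m$, $-1$ if it follows $b$, and $0$ if $a=b$. Put

$$\kappa^m_{abc}=\sigma^m_{ab}+\sigma^m_{bc}+\sigma^m_{ca}.$$

For distinct samples this is $\pm1$ and records their circular orientation. Otherwise it is $0$.

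*Definition:* The order $\{\pi_m\}$ is *balanced* for the rates $\{\eta_m\}$ if, for all $a,b,c$,

$$\lim_{k\to\infty}\ \sup_{l\ge k,\ \tau_l-\tau_k\le1}\ \Big|\sum_{m=k}^{l-1}\eta_m^2\,\kappa^m_{abc}\Big|=0. \tag{3}$$

## III. Main Results

We use the following assumptions.

- (A1) $g(t)$ is $\tanh t$ or $1/(1+e^{-t})$, and $f$ is real analytic on $\mathbb R$ with $f'>0$.
- (A2) $\eta_m>0$, $\eta_m\to0$, $\sum\eta_m=\infty$, and $\bar\eta_m:=\sup_{k\ge m}\eta_k\le C_0\eta_m$ for a constant $C_0$.
- (A3) $\mu_m\ge0$ and $\sum\mu_m^2<\infty$.

Linear and sigmoid output neurons satisfy (A1). Every nonincreasing sequence satisfies the last part of (A2).

**Theorem 3.1:** Fix $n,p,J$, either architecture, and activations satisfying (A1). Every training set outside a null set has the following property. If (A2) and (A3) hold and the order is balanced, then every bounded run converges to a stationary point of $E$.

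The null set does not depend on the rates, the momentum, the order or the starting weights.

**Theorem 3.2:** Consider a network without thresholds, with $g=\tanh$, $p=3$, $n\ge1$ and $J\ge37$. Assume (A1)–(A3), and suppose the order is not balanced. Then there is a set of training sets of positive measure, each of which has a bounded run that does not converge.

Call a schedule $\{\eta_m,\mu_m,\pi_m\}$ *reliable* if all bounded runs converge, for every network of Section II satisfying (A1) and almost every training set.

**Corollary 3.3:** Assume (A2), (A3) and $J\ge37$. A schedule is reliable if and only if its order is balanced. In particular:

1) Cyclic learning is reliable if and only if $\sum\eta_m^2<\infty$.
2) Almost-cyclic learning is reliable with probability one if $\eta_m^2\log m\to0$, and with probability zero otherwise.
3) If the rates are nonincreasing and each cycle reverses the preceding one, the schedule is reliable.

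The sufficiency statements hold for every $J$.

**Theorem 3.4:** Consider a network without thresholds satisfying (A1). For almost every training set, the following holds under (A2) and (A3), for every order and every bounded run. Each $u_i$ converges, and $v_i$ converges whenever $\lim u_i\ne0$. Hence the network function converges uniformly on bounded sets of inputs. If the run does not converge, none of its accumulation points is a local minimum.

Some remarks on the scope are in order. Boundedness is assumed, as in [1]. Unlike [1], we require the rates to be monotone up to a constant factor. The targets are generic real numbers, so prescribed binary labels are not covered. In Theorem 3.2, the training sets, the starting cycle and the starting weights depend on the schedule, and we do not claim failure from randomly chosen weights.

## IV. Proofs

The letters $C,c$ denote positive constants that may depend on the run, but not on $m$. We use the Łojasiewicz inequality [14]: if $\Phi$ is real analytic near $y$, there is $\vartheta\in(1/2,1)$ such that

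$$|\Phi(y')-\Phi(y)|^{\vartheta}\le C\|\nabla\Phi(y')\|\quad\text{for } y' \text{ near } y. \tag{4}$$

In particular, $E$ has finitely many stationary values on a closed ball.

### A. Estimates for Every Training Set

Fix a bounded run under (A1)–(A3). Put $G_m=\|\nabla E(W_m)\|$, $\nu_m=\eta_m+\mu_m$, and

$$R=\sum_j\|\nabla E_j\|^2,\qquad D(\sigma,w)=\tfrac12\sum_{a\ne b}(1+\sigma_{ab})\nabla^2E_b(w)\nabla E_a(w).$$

**Lemma 4.1:** We have

$$W_{m+1}-W_m=-\eta_m\nabla E(W_m)+O\big(\eta_m\nu_m\sqrt{R(W_m)}\big), \tag{5}$$

$$W_{m+1}-W_m=-\eta_m\nabla E(W_m)+\eta_m^2D(\sigma^m,W_m)+O(\eta_m^3+\eta_m\mu_m). \tag{6}$$

*Proof:* By induction on $j$ in (2), every increment in cycle $m$ is $O(\eta_m\sqrt{R(W_m)})$. So the increment for sample $b$ is $-\eta_m\nabla E_b(W_m)+O(\eta_m\nu_m\sqrt{R(W_m)})$, which gives (5).

It follows that sample $b$ is evaluated at the point

$$W_m-\eta_m\sum_{a\text{ before }b}\nabla E_a(W_m)+O(\eta_m\nu_m).$$

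Expand $\nabla E_b$ at $W_m$ and sum over $b$. The momentum terms contribute $O(\eta_m\mu_m)$, and (6) follows. ∎

**Lemma 4.2:** There are numbers $\epsilon_k\to0$ such that, for all large $k$ and all $l>k$,

$$\sum_{m=k}^{l-1}\big(\eta_mG_m+\|W_{m+1}-W_m\|\big)\le C(\tau_l-\tau_k)+\epsilon_k. \tag{7}$$

Moreover, $G_m\to0$.

*Proof:* By (5) and Taylor's formula, for large $m$,

$$E(W_{m+1})\le E(W_m)-\tfrac12\eta_mG_m^2+C\eta_m\nu_m^2. \tag{8}$$

Take a closed ball containing the run, and a compact interval containing no stationary value of $E$ on that ball. When $E(W_m)$ lies in this interval, $G_m$ is bounded below, so (8) gives a decrease for large $m$. Since the increments of $E(W_m)$ tend to zero, the interval is crossed upward only finitely often. Hence $E(W_m)$ has a limit $E^*$.

Put $e_m=E(W_m)-E^*$. By (4) and compactness, $|e_m|^\vartheta\le CG_m$ for large $m$ and some $\vartheta\in(1/2,1)$. Define

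$$\Psi(e,h)=\int_0^e\frac{dt}{|t|^\vartheta+h}.$$

We claim that

$$\Psi(e_{m+1},\bar\eta_m)-\Psi(e_m,\bar\eta_m)\le-c\,\eta_mG_m+C\nu_m^2. \tag{9}$$

Fix a large constant $M$. If $G_m\le M\nu_m$, then (8) bounds the left side by $C\eta_m\nu_m^2/\bar\eta_m\le C\nu_m^2$. Since also $\eta_mG_m\le M\nu_m^2$, (9) holds.

If $G_m>M\nu_m$, then $e_{m+1}\le e_m-\eta_mG_m^2/4$. For $t$ between $e_m-\eta_mG_m^2/4$ and $e_m$, we have $|t|^\vartheta+\bar\eta_m\le CG_m$, by (A2) and $2\vartheta>1$. Integration over this interval gives (9).

Next let $\rho=1/\vartheta-1>0$. We have

$$|\partial_h\Psi|\le\int_0^\infty(t^\vartheta+h)^{-2}dt=Ch^{\rho-1}.$$

As $\bar\eta_m$ is nonincreasing, for a suitable $C_1$ the numbers $\Theta_m=\Psi(e_m,\bar\eta_m)+C_1\bar\eta_m^{\rho}$ satisfy

$$c\,\eta_mG_m\le\Theta_m-\Theta_{m+1}+C(\eta_m^2+\mu_m^2),\qquad \Theta_m\to0.$$

Summation, (A3) and (5) give (7).

Finally, suppose $G_k\ge\delta>0$ for arbitrarily large $k$. Since $|G_{m+1}-G_m|\le C\eta_m$, for a small fixed $c$ we can choose $l$ with $c\delta\le\sum_{m=k}^{l-1}\eta_m\le2c\delta$ and $G_m\ge\delta/2$ for $k\le m<l$. Then (7) gives $c\delta^2/2\le C\bar\eta_k+\epsilon_k$, which is impossible for large $k$. ∎

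Thus the set $\Lambda$ of accumulation points consists of stationary points. It is compact, and it is connected because the increments tend to zero. If $\sum\eta_m^2<\infty$, the run converges by (7).

### B. Stationary Points for Generic Training Sets

We need three known results. "Definable" means definable in the structure $\mathbb R_{\rm an}$, that is, globally subanalytic.

**(T1)** [15] Sets described by first-order formulas in polynomials and in analytic functions restricted to compact boxes are definable. A definable set with empty interior is null, and is finite if it lies in $\mathbb R$. In a definable family, having a finite fiber is a definable condition, and points of nonempty fibers can be chosen definably. A definable map on an open set is analytic on a dense open subset.

**(T2)** (Puiseux's theorem with parameters [16].) Let $U$ be nonempty and open, and let $h$ be a bounded definable map on $U\times(0,1)$. There are a nonempty open $U'\subset U$, an integer $q\ge1$ and $s_0>0$ such that $h(\theta,s^q)$ extends analytically from $U'\times(0,s_0)$ to $U'\times(-s_0,s_0)$.

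**(T3)** (Ax [17].) Let $t_1,\dots,t_d$, $d\ge1$, be analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(t_1,\dots,t_d,e^{t_1},\dots,e^{t_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

Applying (T3) to a maximal independent subfamily gives the form we use: *if $t_1,\dots,t_J$ are not all constant, some $t_j$ is transcendental over $\mathbb C(e^{t_1},\dots,e^{t_J})$.*

**Lemma 4.3:** For almost every $\theta$, each stationary point $w^*$ has a neighborhood in which

$$\|z(w)-z(w^*)\|\le C\|\nabla E(w)\|. \tag{10}$$

*Proof:* Since $f'>0$, it suffices to prove this with $y=(f(z_j))_j$ in place of $z$. Restrict $\theta$ and $w^*$ to balls of integer radius. The set of $\theta$ for which the bound fails at some $w^*$ is then definable. Suppose it has interior.

By (T1), choose $w^*(\theta)$ definably. For each $\varepsilon\in(0,1)$, choose also a point $w$ within distance $\varepsilon$ of $w^*(\theta)$ with $\|\nabla E(w)\|<\varepsilon\|y(w)-y(w^*)\|$. Then (T2) gives an analytic map $w(\theta,s)$ with $w(\theta,0)=w^*(\theta)$ and, for small $s>0$,

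$$\|\nabla E(w(\theta,s))\|<s^q\|\Delta\|,\qquad \Delta=y(w(\theta,s))-y(w(\theta,0)).$$

Let $s^k$ be the highest power of $s$ dividing $\Delta$. Then $s^{k+1}$ divides $\nabla E(w(\theta,s))$. By integration in $s$, the power $s^{k+2}$ divides

$$\Phi(\theta,s)=E(w(\theta,s))-E(w(\theta,0)),$$

and so it divides the derivative of $\Phi$ with respect to the targets $O$. That derivative is

$$\nabla_O\Phi=(\partial_Ow)^T\nabla E(w(\theta,s))-\Delta.$$

Hence $s^{k+1}$ divides $\Delta$, a contradiction. A countable union over the radii completes the proof. ∎

Let $\mathcal X$ be the span of the inputs. The component of $v_i$ orthogonal to $\mathcal X$ never changes and has no influence on (2). We therefore assume $v_i\in\mathcal X$ along all runs.

Let $L=\{v:\tilde v=0\}$. This is $\{0\}$ without thresholds, and the last coordinate axis $\mathbb R\mathbf e_p$ with thresholds. Define

$$K_r=\{v\in\mathcal X:\ \varphi_r(v)=0,\ \ \nabla\varphi_r(v)\text{ and }\nabla\psi_r(v)\text{ are linearly dependent}\}.$$

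**Lemma 4.4:** For almost every $\theta$, and every stationary point $w^*$ with $r=r(w^*)\ne0$, each ball contains only finitely many points of $K_r\setminus L$.

*Proof:* *Step 1: General position.* After discarding a null set, any $\min(p,J)$ inputs are independent and no target equals $f(0)$. If $J\ge2$, we may also assume that no target equals the mean of the targets.

If $u_1^*=\dots=u_n^*=0$, the network output is $f(0)$ or, with thresholds, the mean of the targets. So every $r_j$ is nonzero. If some $u_i^*\ne0$, then (1) gives $\sum_jr_jg'(v_i^*\cdot x^j)x^j=0$. Since $g'>0$, at least $p+1$ of the $r_j$ are nonzero. In both cases, the inputs with $r_j\neq0$ span $\mathcal X$.

Suppose $J<p$. Then the first case holds and $\nabla\varphi_r$ never vanishes. At $v\in K_r$ we have $\nabla\psi_r=\lambda\nabla\varphi_r$, so $2r_jg(v\cdot x^j)=\lambda$ for all $j$. Summation gives $\lambda=0$, hence $K_r\subset\{0\}$. From now on let $J\ge p$, so that $\mathcal X=\mathbb R^p$.

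*Step 2: An analytic family.* Restrict $\theta,w^*,v$ to balls, and suppose that the exceptional set of $\theta$ has interior. Choose $w^*(\theta)$ definably, with residual $r(\theta)$. The sets $K_{r(\theta)}\setminus L$ are infinite. So for some coordinate of $v$, the pairs consisting of $\theta$ and that coordinate of a point of $K_{r(\theta)}\setminus L$ form a set with interior.

By (T1), there is an open box on which $r(\theta)$ is analytic and which carries an analytic map

$$v(\theta,s)\in K_{r(\theta)}\setminus L,\qquad \partial_sv\ne0.$$

After shrinking the box, $\nabla\varphi_r(v)$ vanishes either everywhere on it or nowhere. Write $t_j=v\cdot x^j$, $g_j=g(t_j)$ and $g_j'=g'(t_j)$.

In the first case, differentiate $\varphi_r(v)=0$ with respect to $\tilde x^j$ to get

$$\sum_ag_a\nabla_{\tilde x^j}r_a+r_jg_j'\,\tilde v=0. \tag{11}$$

In the second case, $\nabla\psi_r(v)=\lambda\nabla\varphi_r(v)$ with $\lambda$ analytic. Thus $\psi_r(v)$ is a function $\bar\psi(\theta)$ of $\theta$ alone. Differentiate $\psi_r(v)=\bar\psi$ and subtract $\lambda$ times the derivative of $\varphi_r(v)=0$. The derivatives of $v$ cancel, leaving

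$$\sum_a(2r_ag_a^2-\lambda g_a)\nabla_{\tilde x^j}r_a+r_j(2r_jg_j-\lambda)g_j'\,\tilde v=\nabla_{\tilde x^j}\bar\psi. \tag{12}$$

Now fix $\theta$ in general position and regard everything as a function of $s$. The functions $g_j$, $g_j'$ and $\lambda$ lie in the field

$$\mathcal F=\mathbb C(e^{t_1},\dots,e^{t_J}).$$

For some $j$, the coefficient of $\tilde v$ in (12) is not identically zero. Otherwise $2r_jg_j=\lambda$ whenever $r_j\ne0$. Summation would give $\lambda=0$, so these $t_j$ would be constant, and $v$ would be constant by Step 1. Hence, by (11) or (12), all coordinates of $\tilde v$ lie in $\mathcal F$.

*Step 3: No thresholds.* All $t_j$ lie in $\mathcal F$, and they are not all constant. This contradicts (T3).

*Step 4: Thresholds.* Let $\mathcal F_0=\mathbb C(e^{t_j-t_1}:j\le J)$. We claim that $e^{t_1}$ is transcendental over $\mathcal F_0$. If $\tilde v$ is constant, then $\mathcal F_0=\mathbb C$ and $t_1$ is nonconstant, so the claim holds. Otherwise, by (T3), some $t_j-t_1=\tilde v\cdot(\tilde x^j-\tilde x^1)$ is transcendental over $\mathcal F_0$. It lies in $\mathcal F=\mathcal F_0(e^{t_1})$, and the claim follows.

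The identity $\nabla\varphi_r(v)=0$ in the first case, or $\psi_r(v)=\bar\psi$ in the second, is a rational equation for $e^{t_1}$ over $\mathcal F_0$. By the claim, it holds identically in that variable. So for fixed $s$, it holds at $v+h\mathbf e_p$ for all real $h$, and hence meromorphically in complex $h$.

Choose $j$ with $r_j\ne0$. The poles of $g$ are simple and purely imaginary. Thus at a pole of $g(t_j+h)$, the singular terms are exactly those with index in $I=\{a:t_a=t_j\}$.

In the second case, the double pole must vanish, so $\sum_{a\in I}r_a^2=0$. This is false. In the first case we get $\sum_{a\in I}r_ax^a=0$, so $|I|\ge p+1$. The vector $v-t_j\mathbf e_p$ is orthogonal to all these inputs and hence is zero. This contradicts $v\notin L$. ∎

### C. Convergence Analysis for Balanced and Arbitrary Orders

Fix a training set for which Lemmas 4.3 and 4.4 hold, and a bounded run. By (10), $z$ is locally constant on $\Lambda$. Since $\Lambda$ is connected, $z(w)$ and $r(w)$ have constant values $z^*$ and $r$ there.

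Suppose first that $r=0$, so that $E=0$ on $\Lambda$. By (10) and compactness,

$$\sqrt{R(W_m)}\le C\sqrt{E(W_m)}\le CG_m$$

for large $m$. Then (5) gives $\|W_{m+1}-W_m\|\le2\eta_mG_m$ and $E(W_{m+1})\le E(W_m)-\eta_mG_m^2/2$. Consequently,

$$\|W_{m+1}-W_m\|\le C\big(\sqrt{E(W_m)}-\sqrt{E(W_{m+1})}\big),$$

and the run converges, whatever the order.

For the rest of this subsection we may therefore assume $r\ne0$ and $\sum\eta_m^2=\infty$. We drop the subscript $r$ from $\varphi,\psi,\chi$, and note that $\chi>0$. Let $Z$ be the zero set of $\varphi$ in a closed ball of $\mathcal X$ containing all the $v_i$ of the run.

**Lemma 4.5:** There is a finite set $F\subset Z$ such that each $v\in Z\setminus F$ is of one of two kinds:

1) $\nabla\varphi(v)\ne0$. In this case put $S(v)=\mathcal X\cap\nabla\varphi(v)^\perp$.
2) The network has thresholds, $v\in L$, and $\varphi$ and $\nabla\varphi$ vanish on $L$. In this case put $S(v)=L$.

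Put $S(v)=\{0\}$ on $F$. The set $F$ can be chosen so that, for all $v\in Z$ and $\beta\in S(v)$,

$$\beta\cdot\nabla\varphi(v')=o(\|\nabla\varphi(v')\|)\quad\text{as }v'\to v. \tag{13}$$

*Proof:* Points of $Z$ where $\nabla\varphi=0$ belong to $K_r$. By Lemma 4.4, only finitely many lie outside $L$. With thresholds, $\varphi$ vanishes on $L$ by (1), and $\nabla\varphi(h\mathbf e_p)=g'(h)\sum r_jx^j$ vanishes for all $h$ or for none. This gives the classification. For the first kind, (13) follows from continuity.

Suppose (13) fails at infinitely many points of the second kind. By (T1) and (T2), there is an analytic map $v(h,s)$, with $h$ in an interval and $v(h,0)=h\mathbf e_p$, along which

$$|\partial_p\varphi|>c(h)\|\nabla\varphi\|\quad\text{for small } s>0,\qquad c(h)>0.$$

Let $s^k$ be the highest power of $s$ dividing $\nabla\varphi(v(h,s))$. Then $s^{k+1}$ divides $\varphi(v(h,s))$. It also divides the $h$-derivative of this function, which is $\partial_p\varphi+O(s^{k+1})$. This contradicts the inequality at any $h$ where the coefficient of $s^k$ is nonzero. So there are finitely many exceptions, and we add them to $F$. ∎

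Write a variation of the weights as $\xi=(\alpha,\beta)$, where $\alpha_i$ varies $u_i$ and $\beta_i$ varies $v_i$. For $w\in\Lambda$, let $T(w)$ be the space of all $\xi$ such that

- $\xi\cdot\nabla z_j(w)=0$ for all $j$;
- for $1\le i\le n$, $\beta_i\in S(v_i)$, and $\alpha_i=0$ whenever $u_i=0$.

**Lemma 4.6:** A Lipschitz curve $\omega$ in $\Lambda$ satisfies $\dot\omega\in T(\omega)$ almost everywhere. Furthermore, for $w\in\Lambda$ and $\xi\in T(w)$,

$$\xi\cdot\nabla E(w')=o(\|\nabla E(w')\|)\quad\text{as }w'\to w. \tag{14}$$

*Proof:* Along $\omega$, the functions $z_j$ and $\varphi(v_i)$ are constant. Also, a Lipschitz function has derivative zero almost everywhere on any given level set. Apply this to $\{u_i=0\}$, to $\{\tilde v_i=0\}$, and to $\{v_i=v\}$ for each $v\in F$. The first assertion follows.

For the second, (1) gives

$$\xi\cdot\nabla E(w')=\sum_{i=1}^n\big[\alpha_i\varphi(v_i')+u_i'\,\beta_i\cdot\nabla\varphi(v_i')\big]+\sum_j\big(r_j(w')-r_j\big)\,\xi\cdot\nabla z_j(w').$$

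Here we used $\sum r_j=0$ when $u_0$ is present. By (10), $\|r(w')-r\|\le C\|\nabla E(w')\|$. Since $\xi\cdot\nabla z_j(w')\to0$, the last sum is $o(\|\nabla E(w')\|)$. The same bound and (1) yield

$$\|u_i'\nabla\varphi(v_i')\|\le C\|\nabla E(w')\|.$$

Together with (13), this handles the terms in $\beta_i$.

If $\alpha_i\ne0$, then $u_i\ne0$, and so $\|\nabla\varphi(v_i')\|\le C\|\nabla E(w')\|$. By (4), applied to $\varphi$ at its zero $v_i$, we obtain $|\varphi(v_i')|\le C\|\nabla E(w')\|^{1/\vartheta}$ with $\vartheta<1$. This proves (14). ∎

The next lemma describes the motion along $\Lambda$.

**Lemma 4.7:** Let $w\in\Lambda$, $\xi\in T(w)$ and $\varepsilon>0$. There is a neighborhood $U$ of $w$ such that, if $W_k,\dots,W_{l-1}\in U$ and $\tau_l-\tau_k\le1$, then

$$\Big|\xi\cdot(W_l-W_k)-\sum_{m=k}^{l-1}\eta_m^2\,\xi\cdot D(\sigma^m,w)\Big|\le\varepsilon(\tau_l-\tau_k)+o(1) \tag{15}$$

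as $k\to\infty$, uniformly in $l$. Moreover,

$$\xi\cdot D(\sigma^m,w)=-\tfrac14\,\xi\cdot\nabla R(w)+\tfrac12\sum_{a,b}\kappa^m_{1ab}\ \xi^T\nabla^2E_b(w)\nabla E_a(w). \tag{16}$$

*Proof:* Sum (6) and multiply by $\xi$. If $U$ is small, (14) and (7) bound the gradient terms by $\frac\varepsilon2(\tau_l-\tau_k)+o(1)$. Replacing $D(\sigma^m,W_m)$ by $D(\sigma^m,w)$ costs at most $\frac\varepsilon2(\tau_l-\tau_k)$. By the Cauchy–Schwarz inequality, the remainders total at most

$$C\bar\eta_k+C\Big(\sum_{m\ge k}\mu_m^2\Big)^{1/2}=o(1).$$

This proves (15).

Since $\sum_a\nabla E_a(w)=0$, the part of $D$ that does not involve $\sigma$ equals $-\frac12\sum_b\nabla^2E_b\nabla E_b=-\frac14\nabla R$. Also, (14) implies $\xi^T\sum_b\nabla^2E_b(w)=0$. These two vanishing sums allow us to add $\sigma^m_{1a}+\sigma^m_{b1}$ to $\sigma^m_{ab}$ in the remaining part. This gives (16). ∎

Set $W(\tau)=W_m$ for $\tau_m\le\tau<\tau_{m+1}$. By (7) and the Arzelà–Ascoli argument, every sequence of indices $k\to\infty$ has a subsequence along which $W(\tau_k+\cdot)$ converges uniformly on $[0,1]$. The limit is a Lipschitz curve in $\Lambda$, which we call a *limit curve*. Every point of $\Lambda$ is the starting point of a limit curve.

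**Lemma 4.8:** Let $V$ be a continuous function of the weights that is nonincreasing along all limit curves. Suppose a fixed finite set contains $V(\omega(0))$ whenever $V$ is constant on an initial segment of a limit curve $\omega$. Then $V$ is constant on $\Lambda$.

*Proof:* Otherwise choose $A$ outside the finite set, and $B$, such that

$$\liminf V(W_m)<A<B<\limsup V(W_m).$$

There are arbitrarily large $k<l$ with $V(W_k)\le A<V(W_m)$ for $k<m\le l$, and $V(W_l)\ge B$. By (7), $\tau_l-\tau_k$ is bounded away from zero for large $k$.

A limit curve obtained from these $k$ has $V(\omega(0))=A$ and $V(\omega)\ge A$ on an initial segment. By monotonicity, $V(\omega)=A$ there. This contradicts the choice of $A$. ∎

*Proof of Theorem 3.1:* The proof has two parts.

*Part 1: $R$ decreases along limit curves.* Let a limit curve $\omega$ be differentiable at $\tau\in(0,1)$, and let $\xi\in T(\omega(\tau))$. Apply Lemma 4.7 at $w=\omega(\tau)$ to the cycles that approximate $\omega$ on a short interval $[\tau,\tau+h]$. By (3), the sums involving $\kappa^m$ tend to zero. Therefore

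$$\big|\xi\cdot(\omega(\tau+h)-\omega(\tau))+\tfrac h4\,\xi\cdot\nabla R(\omega(\tau))\big|\le\varepsilon h$$

for all small $h>0$. Since $\varepsilon$ is arbitrary,

$$\xi\cdot\dot\omega(\tau)=-\tfrac14\,\xi\cdot\nabla R(\omega(\tau)). \tag{17}$$

By Lemma 4.6, we may take $\xi=\dot\omega(\tau)$ for almost every $\tau$. Thus

$$\frac{d}{d\tau}R(\omega)=-4\|\dot\omega\|^2 .$$

If $R(\omega)$ is constant on an initial segment, so is $\omega$. By (17), $\omega(0)$ is then a *rest point*, meaning a point $w\in\Lambda$ with $\nabla R(w)\perp T(w)$.

*Part 2: There are finitely many rest points.* The residuals have derivative zero in any direction $\xi\in T(w)$. Hence

$$\xi\cdot\nabla R=\sum_{i=1}^n\Big[2\alpha_iu_i\chi(v_i)+\beta_i\cdot\big(\nabla\psi(v_i)+u_i^2\nabla\chi(v_i)\big)\Big]. \tag{18}$$

Let $w$ be a rest point.

Suppose $u_i\ne0$, so that $\nabla\varphi(v_i)=0$. If $v_i\notin F$, then the network has thresholds and $v_i=h\mathbf e_p$. The variation with $\alpha_i=1$, $\alpha_0=-g(h)$ and all other entries zero lies in $T(w)$. Then (18) gives $u_i\chi(v_i)=0$, which is false. So $v_i\in F$.

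Suppose $u_i=0$. Any $\beta_i\in S(v_i)$, with all other entries zero, lies in $T(w)$. Hence $\nabla\psi(v_i)\perp S(v_i)$. It follows that $v_i$ lies in $F$, in $K_r\setminus L$, or in $L\setminus F$. The first two options leave finitely many choices, and so does the third without thresholds.

With thresholds, let $v_i=h\mathbf e_p\notin F$. Then $\partial_p\psi(v_i)=0$: either $S(v_i)=L$, or $\nabla\psi(v_i)$ is a multiple of $\nabla\varphi(v_i)$, whose last coordinate is zero. Since $\partial_p\psi(v_i)=2g(h)g'(h)\sum r_j^2$, at most one $h$ is possible.

Thus there are finitely many choices for $(v_1,\dots,v_n)$ and for $I=\{i\ge1:u_i\ne0\}$. Fix one. By (18), the output weights form a stationary point of

$$\sum_{i\in I}\chi(v_i)u_i^2$$

on the affine space defined by $z=z^*$ and by $u_i=0$ for the hidden neurons outside $I$. The function is strictly convex there, because $u_0$, if present, is determined by the other weights. Its stationary point is therefore unique. This proves Part 2.

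Lemma 4.8 now shows that $R$ is constant on $\Lambda$. By Part 1, every point of $\Lambda$ is a rest point. So $\Lambda$ is finite and connected, and hence is a single point. ∎

*Proof of Theorem 3.4:* Without thresholds, $u_i\neq0$ implies $v_i\in F$ at every point of $\Lambda$. Let $\xi=(\alpha,0)\in T(w)$. Since $\xi\cdot\nabla z_b=0$,

$$\xi^T\nabla^2E_b\nabla E_a=r_ar_b\,(x^a\cdot x^b)\sum_i\alpha_iu_i\,g'(v_i\cdot x^a)\,g'(v_i\cdot x^b).$$

This is symmetric in $a,b$, whereas $\kappa^m_{1ab}$ is antisymmetric. The last sum in (16) therefore vanishes, and (17) holds for such $\xi$ under every order.

Along a limit curve, $u_i\dot v_i=0$ almost everywhere, so $(\dot u,0)\in T(\omega)$. For $V=\sum_iu_i^2\chi(v_i)$, (17) and (18) give

$$\frac d{d\tau}V(\omega)=-4\|\dot u\|^2.$$

If $V(\omega)$ is constant on an initial segment, then so are $u$ and those $v_i$ with $u_i\ne0$. By (17) and the strict convexity argument above, these weights, and hence $V$, have only finitely many possible values.

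By Lemma 4.8, $V$ is constant on $\Lambda$. Hence $u$ takes finitely many values on the connected set $\Lambda$, and so it converges. If $\lim u_i\neq0$, then $v_i$ takes its values on $\Lambda$ in the finite set $F$, and it converges too.

If the run does not converge, some $u_i$ vanishes on $\Lambda$. By Lemma 4.4, the analytic function $\varphi$ is not identically zero. At any point of $\Lambda$, an arbitrarily small change of $v_i$ leaves $E$ unchanged and makes $\varphi(v_i)\ne0$. By (1), a small change of $u_i$ then lowers $E$. So the point is not a local minimum. ∎

### D. Nonconvergence for Unbalanced Orders

*Proof of Theorem 3.2:* A tanh neuron with $u_i=0$ and $v_i=0$ never moves and has no effect on the others. It therefore suffices to treat $n=1$, with weights $(u,v)$.

Since (3) fails, $\sum\eta_m^2=\infty$. After relabeling the samples and passing to a subsequence, there are windows $[k,l)$ with $k\to\infty$ and $\tau_l-\tau_k\le1$ such that

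$$\tau_l-\tau_k\to h>0,\qquad \frac1{\tau_l-\tau_k}\sum_{m=k}^{l-1}\eta_m^2\sigma^m\to\bar\sigma,\qquad \bar\kappa:=\bar\sigma_{12}+\bar\sigma_{23}+\bar\sigma_{31}\ne0. \tag{19}$$

We construct a surface of stationary points on which the drift $D(\bar\sigma,\cdot)$ always has a tangential component. We then trap a run near this surface.

*Step 1: Auxiliary data.* We find $y^j\in\mathbb R^3$ and $\rho\in\mathbb R^J$ with the following properties, where $\ell_j(v)=\rho_j\,v\cdot y^j$.

(i) The linear map

$$\mathcal M:\ r\mapsto\Big(\sum_jr_j(v\cdot y^j)^d\Big)_{d=1,3,5}$$

is onto the triples of homogeneous polynomials of degrees $1,3,5$, and $\mathcal M\rho=0$.

(ii) For all $v,\beta\in\mathbb R^3$ and some $c_0\ne0$,

$$\sum_j\ell_j(v)\ell_j(\beta)=v\cdot\beta,\qquad \sum_{a,b}\bar\sigma_{ab}\,\ell_a(v)\ell_b(\beta)=c_0(v_1\beta_2-v_2\beta_1).$$

In this proof, subscripts on $v$ and $\beta$ denote coordinates.

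There are $3+10+21=34$ monomials of degrees $1,3,5$, and they are linearly independent functions. Since $J-3\ge34$, we can choose $y^4,\dots,y^J$ so that these points alone make $\mathcal M$ surjective. Take

$$y^1=\mathbf e_1,\qquad y^2=\mathbf e_2,\qquad y^3=-\mathbf e_1-\mathbf e_2,\qquad \rho_1=\rho_2=\rho_3=1.$$

These three samples contribute nothing to the degree-one part of $\mathcal M\rho$. They contribute $\bar\kappa(v_1\beta_2-v_2\beta_1)$ to the second form in (ii).

Multiply $y^4,\dots,y^J$ by a large number $t$. We can then solve $\mathcal M\rho=0$ with $\rho_j=O(t^{-3})$ for $j\ge4$. The corresponding $\ell_j$ are $O(t^{-2})$, so the second form is nonzero for large $t$. Fix such a $t$.

Move $y^3$ slightly out of the plane of $y^1,y^2$, and readjust $\rho_4,\dots,\rho_J$ slightly to keep $\mathcal M\rho=0$. The first form becomes positive definite, and the second remains nonzero and antisymmetric. A common invertible linear change of the $y^j$, followed by a rotation, gives (ii) and preserves (i).

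*Step 2: The training set.* Consider the odd polynomial of degree five

$$Q(v)=v_3\big[(v_1^2+v_2^2-1)^2+(v_3^2-1)^2-\tfrac14\big].$$

Its zeros with $v_3>0$ form a torus, on which $\nabla Q\ne0$ and $v_1^2+v_2^2\ge\frac12$. The vector $(-v_2,v_1,0)$ is tangent to the torus. Let $N$ be a thin compact tubular neighborhood of it. Then $Q$ takes both signs in $N$, has no zero on $\partial N$, and has no stationary point in $N$.

For small $\delta>0$, take the inputs $x^j=\delta y^j$. By (i), there is $r=\rho+O(\delta)$ such that

$$\sum_jr_j\Big[v\cdot x^j-\tfrac13(v\cdot x^j)^3+\tfrac2{15}(v\cdot x^j)^5\Big]=\delta^6Q(v).$$

The bracket is the Taylor polynomial of $\tanh$, so $\varphi:=\varphi_r=\delta^6(Q+O(\delta))$ in $C^1(N)$. Take the targets $O^j=f(0)-r_j/f'(0)$, which make $r$ the residual at $u=0$.

For small $\delta$, the function $\varphi$ has the three properties just listed for $Q$. At each of its zeros in $N$ there is a vector $\beta=(-v_2,v_1,0)+O(\delta)$ orthogonal to $\nabla\varphi$.

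Put $s_j(v)=r_jg(v\cdot x^j)$, which equals $\delta\ell_j+O(\delta^2)$ in $C^1(N)$. We have $E_j=\text{const}+us_j(v)+O(u^2)$. At a zero of $\varphi=\sum s_j$, with $\xi=(0,\beta)$, property (ii) therefore gives

$$\begin{aligned}\xi\cdot D(\bar\sigma,(0,v))&=-\tfrac12\sum_bs_b\,\beta\cdot\nabla s_b+\tfrac12\sum_{a,b}\bar\sigma_{ab}\,s_a\,\beta\cdot\nabla s_b\\&=\tfrac12\delta^2\big[c_0(v_1^2+v_2^2)+O(\delta)\big]\ne0.\end{aligned} \tag{20}$$

Fix such a $\delta$. By compactness, the three properties of $\varphi$ persist on an open set of training sets. So does the existence, at each zero in $N$, of $\beta\perp\nabla\varphi$ with $\xi\cdot D\ne0$. Take any member of this open set for which Lemmas 4.3 and 4.4 hold. Such training sets have positive measure.

*Step 3: A trapped run.* Write

$$E=\text{const}+u\varphi(v)+\tfrac12u^2A(v)+O(u^3).$$

For $v\in N$, the equation $\lambda^2=A\lambda+\|\nabla\varphi\|^2$ has smooth roots $\lambda_-(v)<0<\lambda_+(v)$. Define

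$$\zeta_\pm=\lambda_\pm(v)u+\varphi(v),\qquad \mathcal B=\{(u,v):v\in N,\ |\zeta_+|\le\varepsilon,\ |\zeta_-|\le\varepsilon\}.$$

On $\mathcal B$, both $u$ and $\varphi(v)$ are $O(\varepsilon)$. For small $\varepsilon$, this keeps $v$ a fixed distance from $\partial N$.

Choose $m_0$ so that $\nu_m\le\varepsilon^2$ for $m\ge m_0$. By (5), whose constants are uniform for cycles starting in a bounded set, a cycle starting in $\mathcal B$ produces the increments

$$\Delta u=-\eta_m(\varphi+Au)+O(\eta_m\varepsilon^2),\qquad \Delta v=-\eta_mu\nabla\varphi+O(\eta_m\varepsilon^2).$$

Hence

$$\Delta\zeta_\pm=-\eta_m\lambda_\pm\zeta_\pm+O(\eta_m\varepsilon^2).$$

For small $\varepsilon$, the conditions $v\in N$ and $|\zeta_+|\le\varepsilon$ are thus preserved. So $W_m$ can leave $\mathcal B$ only with $\zeta_->\varepsilon$ or $\zeta_-<-\varepsilon$. Once $|\zeta_-|\ge\varepsilon/2$, it grows by at least $c\eta_m\varepsilon$ per cycle, with fixed sign, until the run leaves. By continuity, the starting points that lead to the two kinds of exit form disjoint relatively open subsets of $\mathcal B$.

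Take a path in $\mathcal B\cap\{u=0\}$ from $\varphi=-\varepsilon$ to $\varphi=\varepsilon$. Its endpoints lead to opposite exits. Since the path is connected, one of its points starts a run at cycle $m_0$ with all $W_m\in\mathcal B$. This run is bounded.

*Step 4: The run does not converge.* Suppose it has a limit $(u,v)\in\mathcal B$. By Lemma 4.2 the limit is stationary. Since $\nabla_vE=u(\nabla\varphi+O(u))$, we get $u=0$, and then $\varphi(v)=0$.

The vector $\xi$ of Step 2 lies in $T(0,v)$. Apply (15) to the windows (19), where $W_l-W_k\to0$. The tolerance in (15) is arbitrary and $D$ is affine in $\sigma$, so

$$h\,\xi\cdot D(\bar\sigma,(0,v))=0.$$

This contradicts Step 2. ∎

*Proof of Corollary 3.3:* The equivalence follows from Theorems 3.1 and 3.2. It remains to check (3) in the three cases.

For a cyclic order and distinct $a,b,c$, the sign $\kappa^m_{abc}$ is constant. So (3) holds exactly when $\sum\eta_m^2<\infty$. For a reversing order the signs alternate, and nonincreasing rates bound the sum in (3) by $\eta_k^2$.

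For almost-cyclic learning, the $\kappa^m_{abc}$ of a fixed triple are independent fair signs. On the windows in (3), $\sum\eta_m^4\le\bar\eta_k^2$. By Hoeffding's maximal inequality, the supremum in (3) exceeds $\varepsilon$ with probability at most

$$2\exp\big(-\varepsilon^2/(2\bar\eta_k^2)\big).$$

If $\eta_k^2\log k\to0$, these probabilities are summable, and the Borel–Cantelli lemma gives (3) almost surely.

Conversely, suppose $\eta_m^2\log m\ge c$ for infinitely many $m$. For such a large $m$, put $q=\lfloor\frac12\log_2m\rfloor$. The interval $[m/2,m]$ contains at least $m/(3q)$ disjoint blocks of $q$ cycles. Each block has all signs positive with probability at least $m^{-1/2}$. The probability that no block does is at most $\exp(-\sqrt m/(3q))$, which is summable.

So almost surely there are arbitrarily late blocks of positive signs. By (A2), the sum of the squared rates over such a block is at least $q\eta_m^2/C_0^2$, which is bounded away from zero. Shortening the block if this sum exceeds $1$, we see that (3) fails. ∎

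## V. Conclusion

For sigmoid networks with one hidden layer, generic data and bounded weights, strong convergence under (A1)–(A3) needs neither square-summable rates nor an assumption on the stationary set. It suffices that the circular orientations of sample triples be balanced. With at least 37 samples, this condition is also necessary for a guarantee covering all bounded runs. Almost-cyclic learning meets it almost surely when $\eta_m=o(1/\sqrt{\log m})$, whereas cyclic learning meets it only when $\sum\eta_m^2<\infty$.

We have not settled whether an unbalanced order can fail on generic data from a set of starting weights of positive measure. Deeper networks and prescribed discrete labels also remain open.
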